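# Superlinear Speedup of Decentralized Stochastic Gradient Tracking over All Pooled-Sampling Methods for Non-convex Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized stochastic gradient tracking (DSGT) finds an $\epsilon$-stationary point of a non-convex empirical risk with $O(L\Delta\sigma^2\epsilon^{-4})$ stochastic gradients, up to lower-order terms. Here $\sigma^2$ is the variance *within* each of the $n$ local datasets. We ask what a centralized method can achieve under the same assumptions if, like SGD, it samples gradients from the union of the datasets.

We determine the minimax complexity of all such methods up to logarithmic factors, for small $\epsilon$ and $n$ at least logarithmic in $\sigma/\epsilon$. It is $\tilde\Theta(n^2L\Delta\sigma^4\epsilon^{-6})$. It becomes $\tilde\Theta(n^2L\Delta\sigma^3\epsilon^{-5})$ under mean-squared smoothness, and $\tilde\Theta(n^2L\Delta\sigma^2\epsilon^{-4})$ when every loss is smooth. Keeping the datasets apart therefore improves the exponent of the convergence rate, and even for smooth losses the worst-case speedup is cubic in $n$. We also determine the complexity at intermediate levels of data heterogeneity. The upper bounds come from an algorithm that reduces variance without knowing where a sample came from and without evaluating any draw twice.

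## 1. Introduction

### 1.1. Decentralized and pooled empirical risk minimization

Suppose that each of $n$ nodes holds a dataset $\mathcal D_i$ of $N$ samples, and consider the empirical risk minimization (ERM) problem

$$
\min_x\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1N\sum_{d\in\mathcal D_i}l(x;d). \tag{1.1}
$$

The losses are continuously differentiable and may be non-convex. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$. We compare two ways of obtaining stochastic gradients (SGs).

(a) In a *decentralized* algorithm, node $i$ samples from $\mathcal D_i$ and exchanges vectors with its neighbors.

(b) In a *pooled* algorithm, one machine submits a point $x$ and receives $\nabla l(x;d)$ for a fresh uniform sample $d$ from the union of the datasets. It has no other access to the losses. It may be adaptive and randomized, may know $n$, $N$ and all problem constants, and has unlimited memory and computation. Centralized mini-batch SGD and its momentum, clipped and adaptive variants are pooled algorithms.

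Analyses of decentralized algorithms usually aim to *match* centralized SGD. Zhang and You [18, §5.2] noticed that DSGT can do better, because its leading term does not contain the variance between datasets. In their example each node holds copies of one sample. After $k$ iterations DSGT has squared gradient norm $O(1/k)$, whereas the rate of SGD is $O(1/\sqrt k)$.

That example concerns one particular competitor. A better pooled algorithm might infer the hidden partition from the gradients it sees. In the example it can: the estimator of [4] recovers the exact gradient from $\tilde O(n^2)$ pooled samples and restores the $\tilde O(1/k)$ rate. So the underlying question remains. *Does decentralized sampling outperform every pooled algorithm, and by how much?*

### 1.2. Our contributions

We answer this question with matching upper and lower bounds. Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the variance within a dataset. With no bound on the differences between datasets, the results are as follows, up to logarithmic factors.

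| What is $L$-smooth | SGs needed by the best pooled algorithm | Speedup of DSGT with $n$ nodes |
|---|---|---|
| each $f_i$, as assumed for DSGT | $n^2L\Delta\sigma^4\epsilon^{-6}$ | $n^3\sigma^2/\epsilon^2$ |
| the losses, in mean square | $n^2L\Delta\sigma^3\epsilon^{-5}$ | $n^3\sigma/\epsilon$ |
| every loss | $n^2L\Delta\sigma^2\epsilon^{-4}$ | $n^3$ |

The three rows are cases of one formula. If the heterogeneity is at most $\zeta\in[\sigma,\infty]$ and the losses are smooth in $p$-th mean, the pooled complexity is

$$
\tilde\Theta\Big(\frac{L\Delta}{\epsilon^4}\,\min\{\zeta,n\sigma\}^{2-2/p}\,\min\{\zeta,n\sigma^2/\epsilon\}^{2/p}\Big). \tag{1.2}
$$

Corollary 3.3 gives the exact range of validity. The lower bound holds for all randomized pooled algorithms, on ERM problems with finite datasets. To our knowledge it is the first separation in the exponent of $\epsilon$ between a decentralized algorithm and all methods that use the oracle of centralized SGD. The upper bound shows that a pooled algorithm can have a complexity independent of $\zeta$, although its SGs may have arbitrarily large variance.

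### 1.3. Related work

DSGT is due to Pu and Nedić [15]. Non-convex rates were proved in [18, 17] and sharpened in [10, 1]. Optimal decentralized methods and lower bounds appear in [12], and in [6] for node-dependent variances. In these works the algorithm knows which node produced each SG. Lian et al. [11] asked whether decentralized algorithms can outperform centralized ones, and the advantage they found is in communication. The benefit of stratified sampling for SGD, when the strata are known, was studied by Zhao and Zhang [19].

The closest work concerns convex finite sums without indices. Arjevani [2] proved an $\Omega(n^2)$ lower bound. Arjevani, Daniely, Jegelka and Lin [4] recovered exact gradients by rounding empirical frequencies to multiples of $1/n$. Their setting corresponds to $\sigma=0$. We use their idea that every node has mass exactly $1/n$. Their rounding relies on repeated gradient values, which need not occur when $\sigma>0$, and the new exponents come from this noise.

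For a single oracle with bounded variance, the optimal exponent is 4. It is 3 under mean-squared smoothness if each sample can be evaluated at two points [3, 8, 20]. Fazla et al. [9] obtain the exponent 6 when the variance grows with the distance from the initial point. Our mechanism is different, since the local variances are uniformly bounded and DSGT solves our hard problems at the usual rate.

We borrow chains with hidden random directions from [5, 3], trimming from robust statistics [13], nested gradient estimates from [20], and the analysis of normalized steps from [7].

**Notations.** $\|\cdot\|$ is the Euclidean norm, and $\|Z\|_b=(\mathbb E\|Z\|^b)^{1/b}$ for a random variable or vector $Z$. The all-ones vector is $\mathbf 1$, and $\mathbf e_j$ is a coordinate vector. The letters $c,C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise. A tilde hides powers of $\ln(2nL\Delta/\epsilon^2)$. For $p=\infty$ we read $p/(p-1)$ as $1$.

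## 2. The Block-Trimmed Gradient algorithm (BTG)

Let $X$ be a real random variable with quantile function $Q$, and let $0<\alpha\le1/4$. Define the *block-trimmed mean*

$$
\tau_\alpha(X)=\frac1{1-2\alpha}\int_UQ(t)\,dt,\qquad U=\bigcup_{i=1}^n\Big(\frac{i-1+\alpha}n,\ \frac{i-\alpha}n\Big).
$$

For a sample, $\hat\tau_\alpha$ denotes the same functional of the empirical distribution. To compute it, sort the sample, cut it into $n$ equal blocks, discard a fraction $\alpha$ at both ends of every block, and average the rest.

The algorithms use the constants $\sigma,\zeta,p$ of Section 3 and parameters $\ell,\epsilon_0,\gamma,K,H$ that are fixed in Theorem 3.1. Put $\alpha_0=4\epsilon_0^2/\sigma^2$.

**Algorithm 1.** $\mathrm{Trim}(x,x',\alpha)$.

1. Query $2n\ell$ SGs at each of $x$ and $x'$. Let $\mathcal S$ be their span, and draw a uniformly random orthonormal basis $(u_j)$ of $\mathcal S$.
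2. Query $M=\lceil n^2\ell\sigma^2/(\alpha\epsilon_0^2)\rceil$ new SGs at $x$, and form a vector $\hat g$. Its $u_j$-coordinate is $\hat\tau_\alpha$ of the $u_j$-coordinates of these SGs. Its component in $\mathcal S^\perp$ is that of their average.
3. Form $\hat g'$ at $x'$ in the same way, with the same basis. Return $(\hat g,\hat g')$.

**Algorithm 2.** BTG. Start at $x_0=0$. For $k=0,\dots,K-1$, let $h$ be the largest power of two dividing $k$, with $h=\infty$ for $k=0$.

1. *Refresh, if $h\ge H$.* If $\zeta\le n\sigma^2/\epsilon$, let $g_k$ be the average of $\lceil2\zeta^2/\epsilon_0^2\rceil$ SGs at $x_k$. Otherwise let $g_k$ be the first output of $\mathrm{Trim}(x_k,x_k,\alpha_0)$.
2. *Update, if $h<H$.* Let $(\hat g,\hat g')=\mathrm{Trim}\big(x_k,x_{k-h},\tfrac14h^{-p/(p-1)}\big)$ and $g_k=g_{k-h}+\hat g-\hat g'$.
3. Set $x_{k+1}=x_k-\gamma g_k/\|g_k\|$, with no move if $g_k=0$.

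Return a uniformly random one of $x_0,\dots,x_{K-1}$.

### 2.1. Why the blocks are trimmed

Consider two nodes whose scalar SGs are concentrated at $0$ and at $R$. A fraction $\delta=\sigma^2/R^2$ of the first node's samples can sit at $R$ without violating its variance bound. For $R=\sigma^2/\epsilon$, this shifts the mean by order $\epsilon$.

The node itself notices these samples after $1/\delta=\sigma^2/\epsilon^2$ draws. In the pool they only bias a fair coin by $\delta/2$, which takes about $\sigma^4/\epsilon^4$ draws to detect. For much larger $R$, such samples hardly affect the mean, and the estimator should ignore the random imbalance between the two clusters. Trimming at the block boundaries does this.

### 2.2. Comparison with variance-reduced methods

The methods of [8, 20] subtract two gradients of the same sample, and DSGT subtracts two SGs of the same node. BTG subtracts quantiles of the same rank. Heavy trimming is cheap and biased, but for smooth losses the bias varies slowly with $x$. It therefore almost cancels in an update.

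## 3. Theoretical result

**Assumption 1.** For all $i$ and $x$:

(a) $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

(b) $\mathbb E_{d\sim\mathcal D_i}\|\nabla l(x;d)-\nabla f_i(x)\|^2\le\sigma^2$.

(c) $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$, where $\zeta=\infty$ is allowed.

**Assumption 2.** For a given $p\in[1,\infty]$, all $i,x,x'$, and $d$ uniform in $\mathcal D_i$,

$$
\|\nabla l(x;d)-\nabla l(x';d)\|_p\le L\|x-x'\|.
$$

- Parts (a) and (b) of Assumption 1 are the usual assumptions for DSGT. Part (c) is void when $\zeta=\infty$.
- Assumption 2 is mean-squared smoothness for $p=2$ and smoothness of every loss for $p=\infty$.
- For $p=1$, both theorems below remain true when Assumption 2 is dropped.

We work in the regime $0<\epsilon\le\sigma\le\min\{\zeta,\sqrt{L\Delta}\}$ and write

$$
s=\frac{\sigma^2}{\epsilon^2},\quad \kappa=\frac{L\Delta}{\epsilon^2},\quad \zeta_1=\min\{\zeta,n\sigma\},\quad \zeta_2=\min\Big\{\zeta,\frac{n\sigma^2}\epsilon\Big\},\quad B=\frac{\zeta_1^{2-2/p}\zeta_2^{2/p}}{\epsilon^2}.
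$$

These quantities satisfy

$$
1\le(\zeta_2/\zeta_1)^2\le s\le\kappa. \tag{3.1}
$$

Let $T_p$ be the least number of queries with which a pooled algorithm returns an $\epsilon$-stationary point with probability at least $2/3$ on every problem satisfying Assumptions 1 and 2. The dimension and $N$ are unrestricted.

**Theorem 3.1 (Upper bound).** *Set*

$$
\ell=\lceil40\ln(2n\kappa)\rceil,\quad \epsilon_0=\frac{\epsilon}{1200\ell},\quad \gamma=\frac{\epsilon_0}{L\sqrt\ell},\quad K=\Big\lceil\frac{18\Delta}{\gamma\epsilon}\Big\rceil,\quad H=\Big(\frac{\zeta_2}{\zeta_1}\Big)^{2-2/p}.
$$

*Under Assumptions 1 and 2, BTG returns an $\epsilon$-stationary point with probability at least $2/3$ and uses at most $C\kappa B\ln^7(2n\kappa)$ SGs.*

**Theorem 3.2 (Lower bound).** *Let $m$ be an integer with $1\le m\le n/2$, and put $\Lambda=m(ns)^{2/m}$. If $s\ge C\Lambda^4$, then*

$$
T_p\ge c\,\kappa B/\Lambda^{10}.
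$$

Taking $m=\lceil\ln(ns)\rceil$ gives $\Lambda\le e^2m$ and hence the following.

**Corollary 3.3 (Minimax complexity).** *If $n\ge2\lceil\ln(ns)\rceil$ and $s\ge C\ln^4(ns)$, then*

$$
\frac{c\,\kappa B}{\ln^{10}(ns)}\le T_p\le C\kappa B\ln^7(2n\kappa).
$$

This is (1.2). Taking $m=\lfloor n/2\rfloor$ instead shows that the separation does not need a growing network.

**Corollary 3.4 (Fixed number of nodes).** *Fix $n\ge18$ and $L,\Delta,\sigma$, and let $\zeta\ge n\sigma^2/\epsilon$. As $\epsilon\to0$,*

$$
T_p=\Omega\big(\epsilon^{-4-2/p+40/\lfloor n/2\rfloor}\big),
$$

*with a constant depending on the fixed parameters. Under Assumption 1 alone, no pooled algorithm attains the $\epsilon^{-4}$ rate once $n\ge42$.*

## 4. Proof of Theorems 3.1 and 3.2

The upper bound rests on two properties of the block-trimmed mean. Its sampling error depends only on the variance within nodes, and its bias is stable under perturbations.

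For the lower bound we construct $F(x)=G(x)+\sum_{j\le m}\int_0^{w_j}a_j$, where $w$ consists of the first $m$ coordinates of $x$. Finding a stationary point of $F$ requires many bits of information about the slopes $a_j$, even with exact access to $\nabla G$. Each slope depends on one variable, so it can be hidden by the mechanism of Section 2.1 while every SG remains the gradient of a loss.

### 4.1. Preliminary lemmas

**Lemma 4.1.** *For real random variables $X,X'\in L^b$ on one probability space, with $1\le b<\infty$,*

$$
|\tau_\alpha(X')-\tau_\alpha(X)-\mathbb E[X'-X]|\le6\alpha^{1-1/b}\|X'-X\|_b .
$$

*Proof.* Let $D$ be the difference of the two quantile functions. The quantile coupling minimizes the $L^b$ distance [16, §2.2], so $\|D\|_{L^b(0,1)}\le\|X'-X\|_b$. The complement of $U$ in $(0,1)$ has measure $2\alpha$. The left side of the claim equals

$$
\Big|\frac{2\alpha}{1-2\alpha}\int_UD-\int_{U^c}D\Big|,
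$$

which is at most $\big(4\alpha+(2\alpha)^{1-1/b}\big)\|D\|_{L^b(0,1)}$ by Hölder's inequality. ∎

**Lemma 4.2.** *Let $I$ be uniform on $\{1,\dots,n\}$, let $X\in L^2$, and put $X_0=\mathbb E[X\mid I]$ and $\nu=\|X-X_0\|_2$.*

*(a) $|\tau_\alpha(X)-\mathbb EX|\le6\sqrt\alpha\,\nu$.*

*(b) Let $0<\beta\le\alpha/2$, and compute $\hat\tau_\alpha$ from $M\ge n^2\ell/\beta^2$ independent copies of $X$. With probability at least $1-2e^{-2\ell}$, we have $|\hat\tau_\alpha-\tau_\alpha(X)|\le6\beta\nu/\sqrt\alpha$.*

*Proof.* The quantile function $Q_0$ of $X_0$ is constant on each block $((i-1)/n,i/n)$. Hence $\tau_\alpha(X_0)=\mathbb EX$, and (a) follows from Lemma 4.1 with $b=2$.

The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that the empirical distribution function has uniform error above $z$ with probability at most $2e^{-2Mz^2}$. Take $z=\beta/n$. Outside this event, the empirical quantile function satisfies

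$$
Q(t-\beta/n)\le\hat Q(t)\le Q(t+\beta/n)\qquad(t\in U).
$$

Integrating over each interval of $U$ and using monotonicity gives

$$
|\hat\tau_\alpha-\tau_\alpha(X)|\le\frac{2\beta}n\sum_{i=1}^n\Big[Q\Big(\frac{i-\alpha/2}n\Big)-Q\Big(\frac{i-1+\alpha/2}n\Big)\Big].
$$

Let $\nu_i^2$ be the average of $(Q-Q_0)^2$ over block $i$. The quantile coupling gives $\frac1n\sum_i\nu_i^2\le\nu^2$.

On the last $\alpha/2$ fraction of block $i$, the function $Q$ is at least the first value in the bracket. That value therefore exceeds the block's value of $Q_0$ by at most $\nu_i\sqrt{2/\alpha}$. The lower end is symmetric, so the bracket is at most $2\nu_i\sqrt{2/\alpha}$. The total is at most $4\sqrt2\,\beta\nu/\sqrt\alpha$. ∎

The next lemma extends these bounds to vectors, with no dependence on the dimension.

**Lemma 4.3.** *Let $\alpha_0\le\alpha\le1/4$ and $(\hat g,\hat g')=\mathrm{Trim}(x,x',\alpha)$. Under Assumption 1(b), there is an event $\mathcal A$ of probability at least $1-8ne^{-\ell}$ with the following properties.*

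*(a) If $\alpha=\alpha_0$, then $\mathbb E[\|\hat g-\nabla f(x)\|1_{\mathcal A}]\le31\epsilon_0$.*

*(b) If Assumption 2 holds, $\alpha\ge e^{-\ell}$, and $\sqrt\ell\,\alpha^{1-1/p}L\|x-x'\|\le\epsilon_0$, then*

$$
\mathbb E\big[\|\hat g-\hat g'-\nabla f(x)+\nabla f(x')\|1_{\mathcal A}\big]\le31\epsilon_0 .
$$

*Proof.* By Markov's inequality, a pooled SG at $x$ lies within $\sqrt2\sigma$ of a given $\nabla f_i(x)$ with probability at least $1/(2n)$. So, except with probability $2ne^{-\ell}$, all the vectors $\nabla f_i(x)$ and $\nabla f_i(x')$ are within $\sqrt2\sigma$ of $\mathcal S$. Condition on such an $\mathcal S$.

The component of an SG in $\mathcal S^\perp$ now has second moment at most $3\sigma^2$. At each of the two points, the expected error in $\mathcal S^\perp$ is thus at most $\sqrt{3\sigma^2/M}\le\epsilon_0$.

Given the basis, apply Lemma 4.2 to $X_j=\langle u_j,\nabla l(x;d)\rangle$, where $I$ is the node of $d$. The values of $\nu^2$ for these variables sum to at most $\sigma^2$. Take $\beta=\sqrt\alpha\,\epsilon_0/\sigma$, which is at most $\alpha/2$ because $\alpha\ge\alpha_0$. On the events of Lemma 4.2(b), the component of $\hat g$ in $\mathcal S$ is within $6\epsilon_0$ of $\sum_j\tau_\alpha(X_j)u_j$. The same holds at $x'$.

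Since $\dim\mathcal S\le4n\ell$, one of these events fails with probability at most $16n\ell e^{-2\ell}\le6ne^{-\ell}$. Let $\mathcal A$ be the intersection of all the good events.

For (a), Lemma 4.2(a) bounds the remaining bias by $6\sqrt{\alpha_0}\,\sigma=12\epsilon_0$. The total is at most $19\epsilon_0$.

For (b), put $D=\nabla l(x;d)-\nabla l(x';d)$ and $b=\min\{p,\ell\}$. By Lemma 4.1, the bias of the difference has norm at most

$$
6\alpha^{1-1/b}\Big(\sum_j\|\langle u_j,D\rangle\|_b^2\Big)^{1/2},
$$

where the norms are taken over $d$. For a uniform unit vector $u\in\mathcal S$ and a fixed $z$, the $L^{\max\{b,2\}}$ norm of $\langle u,z\rangle$ is at most $\sqrt{b/\dim\mathcal S}\,\|z\|$. This is immediate for $b\le2$, and follows by comparison with a Gaussian vector for $b>2$. Minkowski's integral inequality for $b\le2$, and Jensen's inequality for $b>2$, then give

$$
\mathbb E\sum_j\|\langle u_j,D\rangle\|_b^2\le b\|D\|_b^2\le\ell L^2\|x-x'\|^2 .
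$$

Also $\alpha^{1-1/b}\le e\,\alpha^{1-1/p}$, because $\alpha\ge e^{-\ell}$. The expected bias is therefore at most $6e\epsilon_0$, and the total is at most $(14+6e)\epsilon_0\le31\epsilon_0$. ∎

We now construct the hard function. Fix positive integers $m,J,r$ and a real number $A\ge2$. Write $x=(w,y_1,\dots,y_J)$ with $w\in\mathbb R^m$ and $y_k\in\mathbb R^r$. Let $c_k=6A(k-1)$, and let $\mathbb B\subset\mathbb R^r$ be the ball of radius $6$ about the origin.

For $k=1,\dots,J$, draw $\theta_k$ uniformly from $[0,A]^m$ and $v_k$ uniformly from $\mathbb B$, all independently. Call $z_k=c_k\mathbf 1-\theta_k$ the $k$-th *target* and $v_k$ the $k$-th *key*.

Let $a_j:\mathbb R\to[0,A]$ equal $\theta_{kj}$ on $[c_k-2A,c_k+2A]$. Extend it linearly between these intervals and by constants beyond them. It is $1$-Lipschitz. Define $\omega$ by $\omega(0)=0$ and $\omega'(t)=\max\{-2A,\min\{t,2A\}\}$, and put

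$$
V_k(w)=\sum_{j=1}^m\omega(w_j-c_k),\qquad P_k=12mA^2+V_k-V_{k+1}\in[0,24mA^2].
$$

Fix three smooth non-increasing functions $\phi,\psi,\chi:[0,\infty)\to[0,\infty)$, each constant near $0$, such that

- $\phi=1$ on $[0,1]$, and $\phi=0$ on $[2,\infty)$;
- $\psi'\le-1$ on $[1,2]$, and $\psi=0$ on $[3,\infty)$;
- $\chi'\le-1$ on $[1,13]$, and $\chi=0$ on $[14,\infty)$.

Let $\phi_k,\psi_k,\chi_k$ denote their values at $\|y_k-v_k\|$. Set $\phi_0=1$, $\phi_{J+1}=0$ and $b_k=\phi(\|w-z_k\|)$. Define

$$
G(x)=V_1(w)+\sum_{k=1}^J\Big[\tfrac12\operatorname{dist}(y_k,\mathbb B)^2-\phi_kP_k(w)-\psi_k-(\phi_{k-1}b_k+\phi_{k+1})\chi_k\Big],
$$

$$
F(x)=G(x)+\sum_{j=1}^m\int_0^{w_j}a_j(u)\,du .
$$

When the first $k-1$ keys have been found, $G$ pulls $w$ toward $c_k\mathbf 1$, and the slopes move the equilibrium to $z_k$. Reaching $z_k$ turns on an attraction toward the next key.

**Lemma 4.4.** *There are absolute constants $A_0\ge16e^5$ and $C_1$ such that the following hold for $A\ge A_0$.*

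*(a) $\nabla G$ is $C_1mA^2$-Lipschitz, $G(0)\le0$, and $G(x)\ge2A\sum_j|w_j|-C_1JmA^2$.*

*(b) If $\|\nabla F(x)\|<1$, then $\|y_J-v_J\|<1$.*

*Proof.* See Appendix A. ∎

Without the slopes, the last key is hard to find.

**Lemma 4.5.** *Suppose that a randomized algorithm generates $T$ points adaptively and receives $\nabla G$ at each of them. The probability that one of them satisfies $\|y_J-v_J\|<3$ is at most*

$$
\Pi(T)=\binom TJ(4/A)^{mJ}+J^2T2^{-r}.
$$

*Proof.* Fix the randomness of the algorithm. Say that a point *hits* target $k$ if $\|w-z_k\|<2$, and hits key $k$ if $\|y_k-v_k\|<3$. For a fixed point, these events have probability at most $(4/A)^m$ and $2^{-r}$, respectively. A point that hits target $k$ has $w$ in the cube $c_k\mathbf 1+[-2A,2A]^m$, and these cubes are disjoint.

First consider the event that all targets are hit. The first hits occur at $J$ distinct times. Condition on the keys, fix a set of $J$ marked times, and simulate the algorithm as follows.

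- Answers are computed with $b_k$ replaced by $0$ for every target that has not yet been exposed.
- At a marked time, before answering, expose the target whose cube contains the current $w$. Abort if there is no such target, if it was already exposed, or if it is not hit.

Unexposed targets are independent of the simulation so far. Hence the simulation survives with probability at most $(4/A)^{mJ}$. If the marked times are the true first-hit times, it agrees with the true run and survives. A union bound over the marked times gives the first term of $\Pi(T)$.

Now suppose that key $J$ is hit but some target $k$ is never hit. Let $G^{(k)}$ be obtained from $G$ by replacing $b_k$, and all $\phi_i,\psi_i$ with $i\ge k$, by $0$. The coefficients of $\chi_k,\dots,\chi_J$ then vanish, so $G^{(k)}$ does not depend on $v_k,\dots,v_J$.

Until one of these keys is hit, all answers agree with $\nabla G^{(k)}$. So the run on $G^{(k)}$ also hits one of them, which has probability at most $JT2^{-r}$. Summing over $k$ gives the second term. ∎

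The last lemma turns $F$ into an ERM problem whose pooled SGs reveal little about the slopes.

**Lemma 4.6.** *Let $A\ge A_0$, let $q$ be an integer with $2\le q\le n/m$, and let $0<\delta\le1$, $R\ge18mA/\delta$ and $N\ge4R$. Put $C_2=C_1+27$ and $\bar\eta=18mA/(qR)$. There is a random problem of the form (1.1) with the following properties.*

*(a) Every realization satisfies $\|\nabla f-\nabla F\|\le1/4$ everywhere. It satisfies Assumptions 1 and 2 with constants*

$$
L'=C_2mA^2\delta^{1/p-1},\quad \Delta'=C_2JmA^2,\quad \sigma'=2\sqrt\delta R,\quad \zeta'=qR .
$$

*(b) If $\Pi(T+1)<1$, the output $\hat x$ of any pooled algorithm with $T$ queries satisfies*

$$
\mathbb P\big(\|\nabla F(\hat x)\|<1\big)\le\frac{T^2}N+\frac{T\bar\eta^2+\ln2}{\ln(1/\Pi(T+1))}.
$$

*Proof.* **Construction.** Let $S:[0,1]\to\mathbb R$ be the continuous staircase with $S(1/2)=0$ whose slope is $qR/\delta$ on the intervals $|t-i/q|<\delta/(2q)$, for $1\le i<q$, and zero elsewhere. Each step rises by $R$. By symmetry, $\int_0^1S=0$ and $|S|\le qR/2$. Integration by parts gives

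$$
\mu:=\int_0^1S(t)(2t-1)\,dt=\int_0^1S'(t)\,t(1-t)\,dt=R\Big(\frac{q^2-1}{6q}-\frac{(q-1)\delta^2}{12q^2}\Big)\ge\frac{qR}9 .
$$

For $\xi\in[0,1]$ and $\eta\in[0,1/2]$, let $t(\xi,\eta)\in[0,1]$ solve $t-\eta t(1-t)=\xi$. It is increasing in $\xi$, and

$$
0\le t(\xi,\eta)-\xi\le\eta/4,\qquad 0\le\partial_\eta t\le1/2 . \tag{4.1}
$$

If $\xi$ is uniform, then $t(\xi,\eta)$ has density $1+\eta(2t-1)$. Hence $\mathbb E\,S(t(\xi,\eta))=\eta\mu$.

Assign $\lfloor n/(mq)\rfloor$ nodes to each type $(j,i)$, where $1\le j\le m$ and $1\le i\le q$. The fraction of nodes with a given $j$ is $\pi=q\lfloor n/(mq)\rfloor/n$, which lies in $[1/(2m),1/m]$. Put $\eta_j=a_j/(\pi\mu)$. This function is $18m/(qR)$-Lipschitz, and

$$
0\le\eta_j\le\bar\eta\le\delta/q\le1/2 .
$$

For each type $(j,i)$, cut $[(i-1)/q,i/q]$ into $N$ equal cells and draw one uniform $\xi$ from each cell, independently. The nodes of this type receive the $N$ losses

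$$
l(x;j,\xi)=G(x)+\int_0^{w_j}S\big(t(\xi,\eta_j(u))\big)\,du .
$$

Each remaining node receives $N$ copies of $G$.

**Proof of (a).** The function $\xi\mapsto S(t(\xi,\eta))$ is monotone with variation at most $qR$. Its average over the $qN$ sampled points is therefore within $R/N$ of $\eta\mu$. It follows that $f=G+\sum_j\int_0^{w_j}\tilde a_j$, where $|\tilde a_j-a_j|\le\pi R/N\le1/(4m)$. This bounds $\|\nabla f-\nabla F\|$. Since $|\tilde a_j|\le2A$, Lemma 4.4(a) gives the constant $\Delta'$. All SGs are within $qR/2$ of $\nabla G$, which gives $\zeta'$.

At a node of type $(j,i)$, call a sample *extreme* if $\xi$ is within $\delta/q$ of an endpoint of $[(i-1)/q,i/q]$. The fraction of extreme samples is at most $2\delta+2/N\le3\delta$. By (4.1), the value $S(t(\xi,\eta_j(w_j)))$ equals $S((i-\frac12)/q)$ for every other sample and every $x$. For an extreme sample it is within $R$ of this number. The local variance is thus at most $3\delta R^2$.

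For an extreme sample, the same value is Lipschitz in $w_j$ with constant

$$
\frac{qR}\delta\cdot\frac12\cdot\frac{18m}{qR}=\frac{9m}\delta .
$$

So Assumption 2 holds with constant $C_1mA^2+(3\delta)^{1/p}\,9m/\delta\le L'$. This implies that each $f_i$ is $L'$-smooth.

**Proof of (b).** Reveal each $\xi$ only when its cell is first drawn. Unless a cell is drawn twice, which has probability at most $T^2/N$, the run coincides with the following ideal experiment. At each query $x$, an index $j\in\{0,\dots,m\}$ is drawn, with probability $\pi$ for each $j\ge1$. If $j=0$, the answer is $\nabla G(x)$. Otherwise $t$ is drawn with density $1+\eta_j(w_j)(2t-1)$, and the answer is $\nabla G(x)+S(t)\mathbf e_j$.

Let $\mathbb P_1$ be the joint law of the targets, the keys, the algorithm's randomness and all pairs $(j,t)$ in this experiment. Let $\mathbb P_0$ be the corresponding law when every $t$ is uniform. The conditional Kullback–Leibler divergence of one draw is at most its $\chi^2$ divergence, which is at most $\bar\eta^2\int_0^1(2t-1)^2dt\le\bar\eta^2$. By the chain rule, $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le T\bar\eta^2$.

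Under $\mathbb P_0$, the answers can be simulated from $\nabla G$ and independent randomness. Count $\hat x$ as one more point. By Lemmas 4.4(b) and 4.5, the event $\mathcal E=\{\|\nabla F(\hat x)\|<1\}$ satisfies $\mathbb P_0(\mathcal E)\le\Pi(T+1)$. The data processing inequality gives

$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\mathbb P_1(\mathcal E)\ln\frac1{\mathbb P_0(\mathcal E)}-\ln2,
$$

and (b) follows. ∎

### 4.2. Proof of Theorem 3.1

We first check that Lemma 4.3 applies. Our parameters give $\max\{\alpha_0,e^{-\ell}\}\le1/(4s)$. An update occurs only if $H>1$, and then $p>1$ and $\zeta_1=n\sigma$. In particular, Assumption 2 is not used when $p=1$. For an update with lag $h<H$, (3.1) gives

$$
h^{p/(p-1)}\le(\zeta_2/\zeta_1)^2\le s . \tag{4.2}
$$

Its trimming level thus satisfies $1/(4s)\le\alpha\le1/4$. Moreover, $\alpha^{1-1/p}\le1/h$ and $\|x_k-x_{k-h}\|\le h\gamma$. The hypotheses of Lemma 4.3(b) therefore hold.

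A refresh that uses Trim is covered by Lemma 4.3(a). A refresh that uses an average has expected error at most $\epsilon_0$, since the pooled variance is at most $\sigma^2+\zeta^2\le2\zeta^2$.

Apply these bounds conditionally on the past, and let $\mathcal A$ be the intersection of the good events of all iterations. Since $K=\lceil21600\,\kappa\ell^{3/2}\rceil$, the choice of $\ell$ gives $\mathbb P(\mathcal A^c)\le8nKe^{-\ell}\le1/6$.

When the definition of $g_k$ is unrolled, the lag at least doubles at each step. As $H\le\kappa$, the error of $g_k$ is a sum of at most $2+\log_2\kappa\le\ell$ errors of refreshes and updates. Hence

$$
\mathbb E\big[\|g_k-\nabla f(x_k)\|1_{\mathcal A}\big]\le31\ell\epsilon_0\le\epsilon/36 .
$$

For any vectors $a$ and $g$, we have $\langle a,g/\|g\|\rangle\ge\|a\|-2\|g-a\|$, with $g/\|g\|$ read as $0$ if $g=0$. Smoothness of $f$ gives

$$
f(x_{k+1})\le f(x_k)-\gamma\|\nabla f(x_k)\|+2\gamma\|g_k-\nabla f(x_k)\|+L\gamma^2/2 .
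$$

Summing over $k$ shows that the output $\hat x$ satisfies

$$
\mathbb E\big[\|\nabla f(\hat x)\|1_{\mathcal A}\big]\le\frac\Delta{\gamma K}+\frac\epsilon{18}+\frac{L\gamma}2\le\frac\epsilon6 .
$$

By Markov's inequality, the failure probability is at most $1/6+1/6$.

It remains to count the queries. There are at most $1+K/H\le2K/H$ refreshes, and each costs $O(\ell^5\zeta_2^2/\epsilon^2)=O(\ell^5BH)$. There are at most $K/h$ updates with lag $h$, and each costs $O(\ell^3n^2s\,h^{p/(p-1)})$. By (4.2), the total for this lag is

$$
O\big(K\ell^3n^2s\,(\zeta_2/\zeta_1)^{2/p}\big)=O(K\ell^3B).
$$

There are at most $\ell$ different lags. Altogether BTG uses $O(K\ell^5B)=O(\kappa B\ell^{13/2})$ SGs. ∎

### 4.3. Proof of Theorem 3.2

Put $A=A_0(ns)^{2/m}$ and $\Gamma=C_2mA=C_2A_0\Lambda$. For a suitable $C$, the hypothesis gives $s\ge\Gamma^4$. Choose

$$
\delta=\max\Big\{\frac{\zeta_1^2}{\zeta_2^2},\frac{\Gamma^4}s\Big\},\quad R=\frac14\sqrt{\frac s\delta},\quad q=\max\Big\{2,\Big\lfloor\frac{\zeta_1}{m\sigma}\Big\rfloor\Big\},\quad J=\Big\lfloor\frac{\kappa\,\delta^{1-1/p}}{4C_2^2m^2A^4}\Big\rfloor .
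$$

These parameters are admissible in Lemma 4.6. Indeed, $\delta\le1$, $2\le q\le n/m$, and $\delta R\ge\Gamma^2/4\ge18mA$. Also $J\ge1$, because $\kappa\delta^{1-1/p}\ge s\delta\ge\Gamma^4$. From $\zeta_1\ge\sigma$ and (3.1),

$$
\frac{\zeta_1}{2m\sigma}\le q\le\frac{2\zeta_1}\sigma,\qquad \delta\le\Gamma^4\frac{\zeta_1^2}{\zeta_2^2},\qquad 2\epsilon qR\le\frac{\zeta_1}{\sqrt\delta}\le\zeta_2 . \tag{4.3}
$$

Replace each loss of Lemma 4.6 by

$$
x\mapsto\frac{4\epsilon^2L'}L\;l\Big(\frac{Lx}{2\epsilon L'};d\Big).
$$

This multiplies gradients by $2\epsilon$. The rescaled problem satisfies Assumptions 1 and 2: its smoothness constant is $L$, its gap is at most $4\epsilon^2L'\Delta'/L\le\Delta$, its noise level is $2\epsilon\sigma'=\sigma$, and its heterogeneity is at most $2\epsilon qR\le\zeta$. An $\epsilon$-stationary point of it corresponds to a point of the unscaled problem with $\|\nabla f\|\le1/2$, and hence with $\|\nabla F\|<1$.

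Let $T=\lfloor J/\bar\eta^2\rfloor$. By (4.3), $1/\bar\eta\le qR\le ns$, so $T+1\le2J(ns)^2$. Therefore

$$
\binom{T+1}J(4/A)^{mJ}\le\big(2e(4/A_0)^m\big)^J\le\tfrac12e^{-4J}.
$$

Choose $r$ so large that $\Pi(T+1)\le e^{-4J}$, and take $N\ge\max\{4R,5T^2\}$. By Lemma 4.6(b), any pooled algorithm with $T$ queries succeeds on the random problem with probability at most

$$
\frac15+\frac{J+\ln2}{4J}<\frac23 .
$$

Its success probability is then below $2/3$ on some realization, so $T_p>J/\bar\eta^2$. Finally, (4.3) gives

$$
\frac J{\bar\eta^2}\ \ge\ c\,\frac{\kappa\,\delta^{1-1/p}}{m^2A^4}\cdot\frac{q^2s}{\delta\,m^2A^2}\ \ge\ c\,\frac{\kappa\,\zeta_1^2\,\delta^{-1/p}}{\epsilon^2(mA)^6}\ \ge\ \frac{c\,\kappa B}{\Lambda^{10}},
$$

where $c$ changes from one inequality to the next. ∎

## 5. Discussion

In Sections 5.1 and 5.2 we assume the conditions of Corollary 3.3.

### 5.1. Comparison with the centralized SGD

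Centralized SGD needs $O(L\Delta\zeta^2\epsilon^{-4})$ SGs. Formula (1.2) shows when this can be improved by more than logarithmic factors.

- For $\zeta\le n\sigma$, SGD is optimal among pooled algorithms, even if every loss is smooth.
- For $n\sigma\le\zeta\le n\sigma^2/\epsilon$, SGD remains optimal under Assumption 1 alone. Under Assumption 2, BTG improves the bound by the factor $(\zeta/(n\sigma))^{2-2/p}$.
- For $\zeta\ge n\sigma^2/\epsilon$, the complexity no longer depends on $\zeta$, while the bound for SGD keeps growing.

### 5.2. Speedup analysis

Let $W$ be a doubly stochastic weight matrix with $\rho=\|W-\frac1n\mathbf 1\mathbf 1^{\mathsf T}\|<1$ in spectral norm. Consider the adapt-then-combine form of DSGT, started at $0$, with one sample per node and iteration. For a stepsize $\gamma\le c(1-\rho)^2/L$ and $k>1$, Theorem 1 of [17] gives

$$
\frac1{nk}\sum_{i=1}^n\sum_{t<k}\mathbb E\|\nabla f(x_{i,t})\|^2\le\frac{4\Delta}{\gamma k}+\frac{2\gamma L\sigma^2}n+\frac{448\gamma^2L^2\rho^2}{(1-\rho^2)^3}\Big(\sigma^2+\frac1{nk}\sum_{i=1}^n\|\nabla f_i(0)\|^2\Big).
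$$

Take $\zeta=n\sigma^2/\epsilon$, which by (1.2) is already as hard for pooled algorithms as $\zeta=\infty$. Suppose that $s\ge n^3/(1-\rho)^3$. For a small absolute constant $c_0$, choose $\gamma=c_0n/(Ls)$ and $k=\lceil\kappa s/(c_0^2n)\rceil$. Since $\frac1n\sum_i\|\nabla f_i(0)\|^2\le\zeta^2+2L\Delta$, every term above is $O(c_0\epsilon^2)$. A random iterate is thus $\epsilon$-stationary with probability at least $2/3$, after $O(\kappa s)$ SGs in total. If $\rho=0$, the same holds for every $\zeta$ and all $s\ge n$.

No decentralized algorithm that receives one gradient per fresh draw can improve this by more than logarithmic factors. To see this, take the hard problem of Theorem 3.2 with noise and heterogeneity both equal to $\sigma/2$, and give every node a copy of the whole pool. The origin of an SG then carries no information, so $\tilde\Omega(\kappa s)$ SGs are needed.

Following [18, §5.3], count one time unit per SG on each machine and neglect communication. The ratio of the worst-case time of the best pooled algorithm to that of DSGT is then

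$$
\tilde\Theta\Big(\frac{\kappa B}{\kappa s/n}\Big)=\tilde\Theta\big(n^3(\sigma/\epsilon)^{2/p}\big).
$$

Parallel computation accounts for one factor $n$. The remaining factor comes from knowing the partition, and it persists if the pooled algorithm also has $n$ workers.

### 5.3. Scope of the results

The separation is between two kinds of access to the data. A server that knows the partition can imitate DSGT. The lower bound does not cover such a server, nor methods that read loss values or evaluate one draw at several points.

The statements are minimax, so the hard problem depends on $\epsilon$. For a fixed finite $\zeta$ and $\epsilon\to0$, the exponent in (1.2) is 4, and the ratio to $\kappa s$ becomes $\min\{\zeta,n\sigma\}^{2-2/p}\zeta^{2/p}/\sigma^2$.

The upper bound uses the equal sizes of the datasets. When $n$ is smaller than logarithmic in $\sigma/\epsilon$, our bounds do not match, and we do not know the exact exponent.

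## 6. Conclusion

We determined, up to logarithmic factors, how many stochastic gradients are needed for non-convex ERM after the local datasets have been pooled. Under the assumptions that give DSGT its $\epsilon^{-4}$ complexity, the best pooled algorithm has complexity $\epsilon^{-6}$. Smooth losses restore the exponent 4 but leave a factor $n^2$. The advantage that Zhang and You observed over SGD therefore holds, in the worst case, against every method with the same oracle. The exact exponent for a small fixed number of nodes and the case of unequal datasets remain open.

## Appendix A. Proof of Lemma 4.4

**(a)** At $x=0$, the function $V_1$ and the distance terms vanish, and all other terms are nonpositive. The lower bound on $G$ follows from $\omega(t)\ge2A|t|-2A^2$, from $P_k\le24mA^2$, and from the boundedness of $\phi,\psi,\chi$.

The sum of $V_1$ and the distance terms has a $1$-Lipschitz gradient. For the remaining terms it suffices to bound the Hessian almost everywhere. The radial functions $\phi_k,\psi_k,\chi_k,b_k$ have values, gradients and Hessians bounded by absolute constants in every dimension, because their profiles are constant near $0$.

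The Hessian of $\sum_k(\psi_k+\phi_{k+1}\chi_k)$ is block tridiagonal, so its norm is $O(1)$. The $b_k$ have disjoint supports, so $\sum_k\phi_{k-1}b_k\chi_k$ also has Hessian $O(1)$. For $\sum_k\phi_kP_k$ there are three blocks to consider.

- The $yy$ block is block diagonal with norm $O(mA^2)$.
- The $ww$ block is diagonal. Its entries are at most $2\sum_k\omega''(w_j-c_k)\le2$ in absolute value.
- The mixed block has norm $O(\sum_{k,j}|\partial_jP_k|)$. The derivatives $\partial_jP_k=\omega'(w_j-c_k)-\omega'(w_j-c_{k+1})$ are nonnegative, and their sum over $k$ telescopes to at most $4A$. This block is therefore $O(mA)$.

**(b)** Suppose that $\|\nabla F(x)\|<1$, and put $u_k=\|y_k-v_k\|$. Every term of $G$ that contains $\phi_k$, $\psi_k$ or $\chi_k$ is the negative of a product of nonnegative factors. Hence

$$
\nabla_{y_k}F=(y_k-\operatorname{proj}_{\mathbb B}y_k)+\lambda_k\frac{y_k-v_k}{u_k},\qquad \lambda_k\ge|\psi'(u_k)|+(\phi_{k-1}b_k+\phi_{k+1})|\chi'(u_k)|,
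$$

where the second vector is $0$ if $u_k=0$. Since $v_k\in\mathbb B$, the two vectors have a nonnegative inner product. Each therefore has norm less than $1$.

The first bound gives $\|y_k\|<7$, so $u_k<13$. The second gives $\lambda_k<1$, so $u_k\notin[1,2]$. Thus, for every $k$, either $u_k<1$ and $\phi_k=1$, or

$$
2<u_k<13,\qquad \phi_k=0,\qquad \phi_{k-1}b_k+\phi_{k+1}<1 . \tag{A.1}
$$

In particular, $\phi_k=0$ implies $\phi_{k+1}=0$.

Suppose that (A.1) holds for some index, and let $k$ be the first. Then $\phi_i=1$ for $i<k$, $\phi_i=0$ for $i\ge k$, and $b_k<1$. The terms $P_i$ telescope, so

$$
\nabla_wF=\nabla V_k(w)+\big(a_j(w_j)\big)_{j\le m}-\sum_{i\le k}\chi_i\nabla b_i(w).
$$

The last sum has norm at most $C_3=\sup\chi\cdot\sup|\phi'|$. Take $A_0\ge C_3+1$. If $|w_j-c_k|>2A$ for some $j$, then $|\partial_{w_j}F|\ge2A-A-C_3\ge1$, which is impossible. So $w$ lies in the cube $c_k\mathbf 1+[-2A,2A]^m$.

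In this cube the first two terms sum to $w-z_k$, and $\nabla b_i=0$ for $i<k$. Moreover, $-\chi_k\nabla b_k$ is a nonnegative multiple of $w-z_k$. It follows that $\|w-z_k\|\le\|\nabla_wF\|<1$, so $b_k=1$. This is a contradiction. Hence $u_k<1$ for all $k$. ∎
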